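# A short proof of the $\mathcal O(1/k^{3/2})$ complexity of the Sicre–Svaiter interior point method for monotone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained complexity analysis of the Hybrid Proximal Extragradient primal-dual interior point method of Sicre and Svaiter, for solvable monotone mixed complementarity problems with a Lipschitz continuous Jacobian. The method is unchanged. One scalar per iteration controls both residuals, the step-size and the progress towards a solution, and one counting argument gives both the point-wise and the ergodic bound. The bounds are no larger than the original ones, once the original ergodic count, which is false as printed, is corrected to the form given by its indicated proof.

**keywords.** hybrid proximal extragradient, interior point methods, monotone complementarity problem, complexity.

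**AMS subject classification.** 90C60, 90C33, 90C51, 47H05.

## Introduction

The cost of a Newton-type method is naturally measured by the number of linear systems it solves before reaching a given accuracy. For monotone problems there are two kinds of such estimates. *Point-wise* estimates concern the iterates themselves, while *ergodic* ones concern their weighted averages.

The Hybrid Proximal Extragradient (HPE) method is due to Solodov and Svaiter [13]. Monteiro and Svaiter determined its complexity [9] and showed that a Newton version with large steps has ergodic rate $\mathcal O(1/k^{3/2})$ [10]. That version needs a step-size search and a solver for linearized variational inequalities. For complementarity problems, Sicre and Svaiter [12] removed both requirements with a primal-dual interior point method that solves one linear system per iteration.

In this work we reprove their main result, Theorems 7.4 and 7.5 of [12]. Suppose that the operator is monotone with an $L$-Lipschitz Jacobian, that there are $n\ge1$ sign constraints, and that a solution lies at distance $d$ from the starting point. Apart from a term of order $\sqrt n$ times a logarithm, residual $\delta$ and gap $\varepsilon$ are reached by an iterate within
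$$\mathcal O\big(d^2\max\{L/\delta,\ n^{1/6}(L/\varepsilon)^{2/3}\}\big)$$
steps, and by an iterate or an ergodic mean within
$$\mathcal O\big(n^{1/6}\max\{Ld^2/\delta,\ Ld^3/\varepsilon\}^{2/3}\big)$$
steps. Theorem 4.4 gives explicit constants.

The proof in [12] passes through more than twenty auxiliary statements. It uses Minty's theorem, error bounds for the resolvent and a sequence of affine models to obtain a complexity theorem for an abstract large-step HPE method. One kind of iteration is then embedded in that method, and the other kind is estimated separately. Related methods appear in [8, 1, 2]; the analyses in [1, 2] quote the abstract theorem. Anchored methods now attain better oracle complexity [5, 14], but for constrained problems they solve a variational inequality at each step, so their bounds do not imply the result above.

The proof given here uses no resolvent, no maximal monotonicity and no abstract method. It rests on a scalar $\rho_k$, defined in (9), with three properties:

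- it bounds both residuals and the inverse step-size at *every* iteration;
- at an interior point iteration it is the inverse of the proximal parameter;
- at an extragradient iteration the squared distance to any solution drops by at least a fixed multiple of it.

The rates then come from one telescoped inequality, evaluated at a solution and at the ergodic mean. We also use a neighborhood that covers the initialization and the main loop together, and we obtain positivity after a Newton step from two identities instead of a continuity argument.

The method, its scaled residuals and the idea of counting the difference between the two kinds of iterations belong to [12]. The estimate of the Newton step adapts a standard interior point computation [6, 7]. Telescoping against an arbitrary point is the usual extragradient technique [11, 9], and identity (14) underlies the transportation formula of [4]. Inequality (12) is a variant of [1, Proposition 2.1(d)]. All of these facts are proved below in the form needed.

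Section 1 states the problem and analyzes a Newton step. Section 2 treats the changes of parameters, Section 3 recalls the method, and Section 4 proves the complexity bounds. Appendix A, which is not part of the proof, compares them with those of [12] and explains the correction to the ergodic count.

## 1 The complementarity problem and the Newton step

Let $N\ge0$, $n\ge1$, $C=\mathbb R^N\times\mathbb R^n_+$ and $F:\mathbb R^{N+n}\to\mathbb R^{N+n}$. The mixed complementarity problem asks for
$$z^*\in C\quad\text{with}\quad\langle F(z^*),u-z^*\rangle\ge0\quad\forall u\in C.\tag{1}$$
Throughout we assume that

**a.1)** $F$ is monotone on $C$;

**a.2)** $F$ is differentiable and $DF$ is $L$-Lipschitz continuous on $C$, with $L>0$;

**a.3)** problem (1) has a solution.

The solutions are the zeros of $T=F+\mathbf N_C$, where $\mathbf N_C$ is the normal cone operator of $C$. For $\varepsilon\ge0$, the $\varepsilon$-enlargement [3] of $T$ is
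$$T^{[\varepsilon]}(p)=\{v\mid\langle v-\xi,p-u\rangle+\varepsilon\ge0\ \text{ for all }u\text{ and all }\xi\in T(u)\}.$$
If $p=(x,y)\in C$, $s\in\mathbb R^n_+$ and $v=F(p)-(0,s)$, then
$$\langle v-\xi,p-u\rangle+\langle y,s\rangle\ge0\qquad\text{whenever }\xi\in T(u).\tag{2}$$
Indeed, write $\xi=F(u)+g$ with $g\in\mathbf N_C(u)$. The left-hand side is the sum of the non-negative numbers $\langle F(p)-F(u),p-u\rangle$, $\langle g,u-p\rangle$ and $\langle(0,s),u\rangle$.

A *state* is a tuple $(p,s,z,\mu,\nu)$ with $p=(x,y)$ and $z$ in $\mathbb R^{N+n}$, $y,s\in\mathbb R^n_{++}$ and $\mu,\nu>0$. Let $e\in\mathbb R^n$ be the vector of ones, $Y=\operatorname{diag}(y)$ and $S=\operatorname{diag}(s)$. With each state we associate $v=F(p)-(0,s)$ and
$$a=\frac{\mu v+\nu(p-z)}{\sqrt{2\nu}},\qquad b=\mu Ys-e,\qquad w=\sqrt{\frac\nu2}\,(p-z),\qquad\gamma=\frac{\mu L}{\sqrt{2\nu^3}}.\tag{3}$$
In particular,
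$$\mu v=\sqrt{2\nu}\,(a-w).\tag{4}$$
Put $\Psi=\|a\|+2\|b\|$. We call a state

- *admissible* if $\|a\|\le1/2$ and $\Psi\le1$;
- *centered* if $\|a\|\le3/8$ and $\Psi\le1/2$.

A *Newton step* for the system $a=0$, $b=0$ keeps $z,\mu,\nu$ fixed and replaces $(p,s)$ by $(p^+,s^+)=(p+\Delta p,s+\Delta s)$, where $\Delta p=(\Delta x,\Delta y)$ and
$$(\mu DF(p)+\nu I)\Delta p-\mu(0,\Delta s)=-\sqrt{2\nu}\,a,\qquad\mu(S\Delta y+Y\Delta s)=-b.\tag{5}$$

**Lemma 1.1.** *At an admissible state with $\gamma\le1$, the Newton step is well defined and produces a centered state.*

*Proof.* By a.1), the quadratic form of $DF(p)$ is non-negative. Eliminating $\Delta s$ from (5) leaves the matrix $\mu DF(p)+\nu I+\operatorname{diag}(0,\mu Y^{-1}S)$, whose quadratic form is positive definite. So (5) has a unique solution.

Let $q=\sqrt{\nu/2}\,\Delta p$ and $c_i=\mu\Delta y_i\Delta s_i$. The inner product of the first equation in (5) with $\Delta p$ gives
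$$2\|q\|^2-\sum_ic_i\le-2\langle a,q\rangle\le\tfrac34\|a\|^2+\tfrac43\|q\|^2.$$
The second equation and $(\alpha+\beta)^2\ge4\alpha\beta$ give $b_i^2\ge4(1+b_i)c_i$. Since $1+b_i\ge1/2$, it follows that $c_i+|c_i|\le b_i^2$. Adding these inequalities and using admissibility, we obtain
$$\tfrac23\|q\|^2+\sum_i|c_i|\le\tfrac34\|a\|^2+\|b\|^2\le\tfrac34\|a\|^2+\tfrac14(1-\|a\|)^2\le\tfrac14.\tag{6}$$

The second equation in (5) also gives
$$\mu y_i^+s_i^+=1+c_i>0,\qquad\mu(s_iy_i^++y_is_i^+)=2+b_i>0.$$
By the first relation, $y_i^+$ and $s_i^+$ have the same sign. By the second, that sign is positive.

The new residuals are $b^+=c$ and $a^+=\mu\,(F(p^+)-F(p)-DF(p)\Delta p)/\sqrt{2\nu}$. Since $p,p^+\in C$, assumption a.2) yields
$$\|a^+\|\le\frac{\mu L\|\Delta p\|^2}{2\sqrt{2\nu}}=\gamma\|q\|^2\le\|q\|^2.$$
Hence $\frac43\|a^+\|+2\|b^+\|\le\frac12$ by (6), and the new state is centered. □

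## 2 Three changes of the parameters $z$, $\mu$ and $\nu$

From now on,
$$r=\sqrt n+\frac12\ge\frac32,\qquad h=\frac1{24r}\le\frac1{36},\qquad\tau=\frac h{1+h}\in\Big[\frac1{25r},\,h\Big].\tag{7}$$
The method keeps $(p,s)$ fixed and replaces $(z,\mu,\nu)$ by one of
$$\begin{aligned}
&\text{(P)}&&\big(z,\ t\mu,\ t\nu\big),\qquad\text{where }1-1/(4\sqrt n)\le t\le1,\\
&\text{(A)}&&\big(z,\ (1+h)^3\mu,\ (1+h)^2\nu\big),\\
&\text{(B)}&&\big(z-\tau(\mu/\nu)v,\ (1+h)^{-3}\mu,\ (1+h)^{-2}\nu\big).
\end{aligned}$$
Update (P) divides $\gamma^2$ by $t$, while (A) and (B) preserve $\gamma$.

**Lemma 2.1.** *The updated state is admissible in each of the following cases:*

1. *(P) or (B) is applied to a state with $\Psi\le1/2$;*
2. *(A) is applied to a centered state with $\|w\|\le2r$.*

*Proof.* Primes denote updated quantities. In each case let $t=\mu'/\mu$, so that $b'=tb+(t-1)e$.

For (P) we have $a'=\sqrt t\,a$. For (B), substituting $(1+h)^{-1}=1-\tau$ in (3) gives $a'=(1-\tau)a$ and $1-t\le3\tau$. In both cases $\|a'\|\le\|a\|\le1/2$ and $0\le1-t\le1/(4\sqrt n)$. Thus $\Psi'\le\Psi+1/2\le1$, which proves item 1.

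For (A), equation (4) gives $a'=(1+h)^2a-h(1+h)w$. From $1/t\ge1-3h$ we get $t\le12/11$ and $t-1\le3ht$. Since $h\|w\|\le1/12$ and $3h\sqrt n\le1/8$,
$$\|a'\|\le\tfrac{12}{11}\big(\tfrac38+\tfrac1{12}\big)=\tfrac12,\qquad\Psi'\le\tfrac{12}{11}\big(\tfrac12+\tfrac1{12}+\tfrac14\big)<1.\qquad\square$$

## 3 The interior point method and its Phase I

The following is the method of [12, Sections 6 and 7], with the choice $\theta=\beta=1/2$ made there for the main theorems. Given $\tilde x\in\mathbb R^N$, let
$$z_0=(\tilde x,0),\qquad R=\max\{1,\ 2\|F(\tilde x,e)\|/L\}.$$

> **Phase I.** Start from $p=(\tilde x,e)$, $z=z_0$, $\mu=\sqrt2/(LR)$, $\nu=1$, $s=e/\mu$.
>
> While $\gamma<1$, apply (P) with $t=\max\{1-1/(4\sqrt n),\gamma^2\}$ and then take a Newton step.
>
> Call the final state $(p_0,s_0,z_0,\mu_0,\nu_0)$.
>
> **Algorithm 1.** For $k=1,2,\dots$
>
> **1)** Take a Newton step at $(p_{k-1},s_{k-1},z_{k-1},\mu_{k-1},\nu_{k-1})$ to obtain $p_k=(x_k,y_k)$ and $s_k$.
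>
> **2.a)** If $\nu_{k-1}\|p_k-z_{k-1}\|^2\le8r^2$, obtain $(z_k,\mu_k,\nu_k)$ by applying (A) to the resulting state.
>
> **2.b)** Otherwise, obtain $(z_k,\mu_k,\nu_k)$ by applying (B) to it.

**Proposition 3.1.** *The method is well defined. Phase I takes at most $j_0=\lceil8\sqrt n\log R\rceil$ Newton steps and ends with $\nu_0=R^{-2}$. For every $k\ge1$, the state*
$$(p_k,s_k,z_{k-1},\mu_{k-1},\nu_{k-1})\tag{8}$$
*is centered and has $\gamma=1$.*

*Proof.* Initially $a=F(\tilde x,e)/(LR)$, $b=0$ and $\gamma=1/R$, so $\Psi\le1/2$ and $\gamma\le1$. Each pass of the loop replaces $\gamma^2$ by $\min\{1,\gamma^2/(1-1/(4\sqrt n))\}$. By Lemmas 2.1 and 1.1, the pass is well defined and preserves $\Psi\le1/2$.

Since $-\log(1-1/(4\sqrt n))\ge1/(4\sqrt n)$, the value $\gamma=1$ is reached within $j_0$ passes. The product $\nu\gamma^2$ is constant during the loop, so $\nu_0=R^{-2}$.

Thus Algorithm 1 starts from an admissible state with $\gamma=1$. The test in step 2.a) reads $\|w\|\le2r$, so the last claim follows by induction from the same two lemmas. □

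## 4 Point-wise and ergodic complexity

The solution set of (1) is closed and non-empty. Let $z^*$ be a solution nearest to $z_0$, and let $d=\|z_0-z^*\|$. For $k\ge1$, let $v_k,a_k,b_k,w_k$ be the vectors associated with the state (8), and define
$$\varepsilon_k=\langle y_k,s_k\rangle,\qquad\lambda_k=\frac{\mu_{k-1}}{\nu_{k-1}},\qquad\rho_k=\frac1{\nu_{k-1}}\max\Big\{1,\frac{\|w_k\|}{2r}\Big\}.\tag{9}$$
The maximum equals its first entry at a step 2.a), and its second entry at a step 2.b). Since (8) is centered,
$$\mu_{k-1}\varepsilon_k=n+\langle b_k,e\rangle\le n+\sqrt n/4\le r^2.\tag{10}$$

**Lemma 4.1.** *For every $k\ge1$,*
$$\|v_k\|\le(2r+1)L\rho_k,\qquad\varepsilon_k\le\frac{Lr^2}{\sqrt2}\,\rho_k^{3/2},\qquad\lambda_k\ge\frac{\sqrt2}{L}\,\rho_k^{-1/2}.$$

*Proof.* Write $\nu=\nu_{k-1}$. As $\gamma=1$, we have $\mu_{k-1}=\sqrt{2\nu^3}/L$. Hence $\lambda_k=\sqrt{2\nu}/L$ and, by (4), $v_k=L(a_k-w_k)/\nu$. Now use (10), $\|a_k\|\le1$, $1/\nu\le\rho_k$ and $\|w_k\|/\nu\le2r\rho_k$. □

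The same scalar measures the progress of an extragradient step.

**Lemma 4.2.** *If iteration $k$ executes step 2.b), then for every $u\in\mathbb R^{N+n}$*
$$\|z_k-u\|^2+2\tau\lambda_k\big(\langle v_k,p_k-u\rangle+\varepsilon_k\big)+\frac{2r}5\rho_k\le\|z_{k-1}-u\|^2.\tag{11}$$
*Moreover,*
$$\|p_k-z^*\|^2\le\tfrac{48}{47}\|z_{k-1}-z^*\|^2.\tag{12}$$

*Proof.* Write $z=z_{k-1}$, $\nu=\nu_{k-1}$ and
$$f=\lambda_kv_k+p_k-z=\sqrt{2/\nu}\,a_k,\qquad\eta=\|p_k-z\|=\sqrt{2/\nu}\,\|w_k\|.$$
From $\|w_k\|>2r\ge3$, $\|a_k\|\le3/8$ and (10) we get
$$\|f\|\le\eta/8,\qquad2\lambda_k\varepsilon_k\le\eta^2/4,\qquad\eta^2\ge8r^2\rho_k.$$
Since $z_k=z-\tau\lambda_kv_k$ and $\lambda_kv_k=z-p_k+f$,
$$\begin{aligned}
\|z-u\|^2-\|z_k-u\|^2&-2\tau\lambda_k\big(\langle v_k,p_k-u\rangle+\varepsilon_k\big)\\
&=\tau\big[2\langle\lambda_kv_k,z-p_k\rangle-2\lambda_k\varepsilon_k-\tau\|\lambda_kv_k\|^2\big]\\
&\ge\tau\big[\tfrac74-\tfrac14-\tfrac{81}{64}\tau\big]\eta^2\ \ge\ \tfrac54\tau\eta^2\ \ge\ \tfrac{2r}5\rho_k,
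\end{aligned}$$
where the last two inequalities use (7). This proves (11).

For (12), let $\zeta=\|p_k-z^*\|$. By (2) with $u=z^*$ and $\xi=0$,
$$\|z-z^*\|^2=\zeta^2+\eta^2+2\langle\lambda_kv_k-f,p_k-z^*\rangle\ge\zeta^2+\tfrac34\eta^2-\tfrac14\eta\zeta\ge\tfrac{47}{48}\zeta^2.\qquad\square$$

Let $B_k$ be the set of iterations $i\le k$ that execute step 2.b). When $B_k\ne\emptyset$, the ergodic means of [12] are given by $\Lambda_k=\sum_{i\in B_k}\tau\lambda_i$ and
$$(\bar p_k,\bar v_k)=\sum_{i\in B_k}\frac{\tau\lambda_i}{\Lambda_k}(p_i,v_i),\qquad\bar\varepsilon_k=\sum_{i\in B_k}\frac{\tau\lambda_i}{\Lambda_k}\big(\varepsilon_i+\langle v_i-\bar v_k,p_i-\bar p_k\rangle\big).$$

**Proposition 4.3.** *For every $k$ we have $\sum_{i\in B_k}\rho_i\le5d^2/(2r)$. If $m=\#B_k\ge1$, then $\bar p_k\in C$, $\bar\varepsilon_k\ge0$, $\bar v_k\in T^{[\bar\varepsilon_k]}(\bar p_k)$ and*
$$\|\bar v_k\|\le\frac{56L\sqrt r\,d^2}{m^{3/2}},\qquad\bar\varepsilon_k\le\frac{57L\sqrt r\,d^3}{m^{3/2}}.$$

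*Proof.* Step 2.a) does not move $z$, so (11) telescopes to
$$\|z_k-u\|^2+2\sum_{i\in B_k}\tau\lambda_i\big(\langle v_i,p_i-u\rangle+\varepsilon_i\big)+\frac{2r}5\sum_{i\in B_k}\rho_i\le\|z_0-u\|^2.\tag{13}$$
Take $u=z^*$. The first sum is non-negative by (2). This gives the bound on $\sum\rho_i$, and also $\|z_k-z^*\|\le d$ for all $k$.

Now let $m\ge1$, which forces $d>0$. By Lemma 4.1, (7) and the convexity of $\rho\mapsto\rho^{-1/2}$,
$$\Lambda_k\ge\frac{\sqrt2}{25rL}\sum_{i\in B_k}\rho_i^{-1/2}\ge\frac{\sqrt2}{25rL}\,m^{3/2}\Big(\frac{5d^2}{2r}\Big)^{-1/2}\ge\frac{m^{3/2}}{28L\sqrt r\,d}.$$

Expanding around the means gives, for all $u$ and $\xi$,
$$\sum_{i\in B_k}\tau\lambda_i\big(\langle v_i-\xi,p_i-u\rangle+\varepsilon_i\big)=\Lambda_k\big(\langle\bar v_k-\xi,\bar p_k-u\rangle+\bar\varepsilon_k\big).\tag{14}$$
By (2), this is non-negative whenever $\xi\in T(u)$. Since $\bar p_k\in C$ by convexity, the choice $u=\bar p_k$, $\xi=F(\bar p_k)$ shows that $\bar\varepsilon_k\ge0$. The general choice gives the inclusion.

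Finally, $\Lambda_k\|\bar v_k\|=\|z_0-z_k\|\le2d$. Take $u=\bar p_k$ in (13), and use (14) with $\xi=0$ and then (12), to get
$$2\Lambda_k\bar\varepsilon_k\le\|z_0-\bar p_k\|^2\le\big(1+\sqrt{48/47}\big)^2d^2\le4.05\,d^2.$$
The lower bound on $\Lambda_k$ yields both estimates. □

It remains to count the iterations. For tolerances $\delta,\varepsilon>0$, and with $\log_+=\max\{\log,0\}$, define
$$\nu_*=\max\Big\{\frac{(2r+1)L}{\delta},\Big(\frac{Lr^2}{\sqrt2\,\varepsilon}\Big)^{2/3}\Big\},\qquad m_*=\big\lceil25r\log_+(R\sqrt{\nu_*})\big\rceil,$$
$$n_1=\Big\lceil\frac{5d^2\nu_*}{2r}\Big\rceil,\qquad n_2=\Big\lceil(L^2r)^{1/3}\max\Big\{\frac{56d^2}\delta,\frac{57d^3}\varepsilon\Big\}^{2/3}\Big\rceil.$$

**Theorem 4.4.** *Assume a.1)–a.3), and count the Newton steps of Phase I and Algorithm 1 together.*

1. *Within $j_0+1+m_*+2n_1$ steps, the method produces an iterate with*
$$y_i,s_i>0,\qquad\|F(x_i,y_i)-(0,s_i)\|\le\delta,\qquad\langle y_i,s_i\rangle\le\varepsilon.\tag{15}$$
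2. *Within $j_0+1+m_*+2n_2$ steps, it produces either an iterate satisfying (15) or an ergodic mean with*
$$\bar p_k\in C,\qquad\bar v_k\in(F+\mathbf N_C)^{[\bar\varepsilon_k]}(\bar p_k),\qquad\|\bar v_k\|\le\delta,\qquad\bar\varepsilon_k\le\varepsilon.$$

*Proof.* Phase I takes at most $j_0$ steps. Suppose that (15) fails for $i=1,\dots,k$. By Lemma 4.1, $\rho_i>1/\nu_*$ for all these $i$.

Let $\ell_i=i-2\#B_i$. This integer starts at $\ell_0=0$, rises by one at a step 2.a), and falls by one at a step 2.b). Hence $\nu_i=R^{-2}(1+h)^{2\ell_i}$. If iteration $i\le k$ executes step 2.a), then $\nu_{i-1}=1/\rho_i<\nu_*$. As $\log(1+h)\ge\tau\ge1/(25r)$, this implies $\ell_{i-1}<m_*$. So the sequence cannot rise above $m_*$ up to iteration $k$, and
$$k\le m_*+2\#B_k.$$

If $k=1+m_*+2n_1$, then $\#B_k>n_1$ and $\sum_{i\in B_k}\rho_i>n_1/\nu_*\ge5d^2/(2r)$. This contradicts Proposition 4.3 and proves item 1. If $k=1+m_*+2n_2$, then $\#B_k>n_2$, and the same proposition gives the ergodic mean of item 2. □

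## A Comparison with the original iteration counts

**The point-wise count.** In the present notation, Theorem 7.4 of [12] gives the total
$$\big\lceil8\sqrt n\log(4\|F(\tilde x,e)\|/L)\big\rceil_++1+\tilde m+2\tilde n,\tag{16}$$
where
$$\tilde m=\Big\lceil28r\big\lceil\tfrac12\log_+\nu_*+\log R\big\rceil\Big\rceil,\qquad\tilde n=\Big\lceil d^2\max\Big\{\frac{14L}\delta,\frac{14}3\Big(\frac{L^2r}{2\varepsilon^2}\Big)^{1/3}\Big\}\Big\rceil.$$
The first term of (16) is at least $j_0$, and $\tilde m\ge m_*$. Also $\tilde n\ge n_1$, because $r\ge3/2$ gives
$$\frac{5\nu_*}{2r}\le\max\Big\{\frac{20L}{3\delta},\frac52\Big(\frac{L^2r}{2\varepsilon^2}\Big)^{1/3}\Big\}.$$
So item 1 of Theorem 4.4 implies that theorem as stated.

**The ergodic count.** Theorem 7.5 of [12] uses the same $\tilde m$ and
$$\tilde n=\Big\lceil28(L^2r)^{1/3}\max\Big\{\frac{d^{4/3}}{3^{1/3}\delta^{2/3}},\frac{2^{2/3}d^2}{3\varepsilon^{2/3}}\Big\}\Big\rceil.$$
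Here $\tilde n\ge n_2$, because $56^2\le28^3/3$ and $57^2\le4\cdot28^3/27$. So item 2 of Theorem 4.4 gives the conclusion of that theorem within the total (16), with this $\tilde n$.

The total printed in Theorem 7.5 is $1+\tilde m+\tilde n$. Its proof is given by reference to that of Theorem 7.4, whose counting produces the form (16), with the Phase I term and the factor 2. It is the form (16) that we have proved, and we make no claim about whether the factor 2 can be removed.

**The printed total is false.** Take $N=0$, $n=4$, $F(y)=y$ and
$$L=4\exp(-16),\qquad\delta=6L,\qquad\varepsilon=Lr^2/\sqrt2.$$
Then $r=5/2$, $h=1/60$, $\log R=16$, $\nu_*=1$ and $d=0$, so $1+\tilde m+\tilde n=1121$. By Proposition 4.3, step 2.b) never occurs and there is no ergodic mean.

The initial state and every state produced by a Newton step satisfy $\mu\langle y,s\rangle\ge n-\sqrt n/4=7/2$. Thus (15) requires $\mu\varepsilon\ge7/2$.

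- During Phase I, $\mu\varepsilon\le r^2/R<7/2$, and this phase takes at least $32/\log(8/7)\ge224$ steps.
- For $k\le900$, we have $\mu_{k-1}\varepsilon=r^2R^{-3}(1+h)^{3(k-1)}\le r^2\exp(-3)<7/2$.

More than $1124$ steps are therefore needed.

## References

[1] M. M. Alves, R. D. C. Monteiro, and B. F. Svaiter. Iteration-complexity of a Rockafellar's proximal method of multipliers for convex programming based on second-order approximations. arXiv:1602.06794, 2016.

[2] M. M. Alves, J. M. Pereira, and B. F. Svaiter. A search-free $O(1/k^{3/2})$ homotopy inexact proximal-Newton extragradient algorithm for monotone variational inequalities. arXiv:2308.05887, 2023.

[3] R. S. Burachik, A. N. Iusem, and B. F. Svaiter. Enlargement of monotone operators with applications to variational inequalities. *Set-Valued Anal.*, 5(2):159–180, 1997.

[4] R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter. $\varepsilon$-enlargements of maximal monotone operators: theory and applications. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pages 25–43. Kluwer, 1999.

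[5] R. Jiang and T. Yoon. Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212, 2026.

[6] M. Kojima, S. Mizuno, and A. Yoshise. A polynomial-time algorithm for a class of linear complementarity problems. *Math. Program.*, 44:1–26, 1989.

[7] S. Mizuno, M. J. Todd, and Y. Ye. On adaptive-step primal-dual interior-point algorithms for linear programming. *Math. Oper. Res.*, 18(4):964–981, 1993.

[8] R. D. C. Monteiro, M. R. Sicre, and B. F. Svaiter. A hybrid proximal extragradient self-concordant primal barrier method for monotone variational inequalities. *SIAM J. Optim.*, 25(4):1965–1996, 2015.

[9] R. D. C. Monteiro and B. F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM J. Optim.*, 20(6):2755–2787, 2010.

[10] R. D. C. Monteiro and B. F. Svaiter. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. *SIAM J. Optim.*, 22(3):914–935, 2012.

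[11] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 15(1):229–251, 2004.

[12] M. R. Sicre and B. F. Svaiter. An $\mathcal O(1/k^{3/2})$ Hybrid Proximal Extragradient Primal-Dual interior point method for non-linear monotone complementarity problems. Preprint. All numbering and comments above refer to the preprint; the later journal version (*Comput. Appl. Math.*, 2018) was not consulted.

[13] M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 7(4):323–345, 1999.

[14] X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang, and J. Zhang. Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557, 2026.
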